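# Dimension limits for root-n regression with finite-support responses and log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval-censored linear regression with $n$ observations, $d$ predictors, common cut points, and a known, continuously differentiable, log-concave error density. The risk is the minimax root mean squared error for one coefficient when the linear predictors are bounded. We take the worst case over bounded fixed designs with eigenvalues bounded below, and over densities that have bounded Fisher information and are bounded below near zero. Fix $\gamma\in(0,1/2)$. For rounding to a wide enough grid of mesh $h$, with $\min(d/n,h)\le n^{-\gamma}$, the risk is of order $n^{-1/2}+h\min\{d/(n\log n),h^2\}$. In particular, once $d\ge nh^2\log n$, no method improves on the rate of least squares that ignores the rounding. For $m$ cut points placed arbitrarily, but without reference to the density, and $d\le n^{1-\gamma}$, a root-$n$ rate requires $d=O(m^3\sqrt n\log n)$. When $d\le n^{2/3-\gamma}$, this condition is also sufficient for suitably placed cut points.

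## 1 Introduction

A rounded or grouped response brings bias into an analysis that treats it as exact. With few predictors, the remedy is to use the likelihood of the recorded intervals. Ekvall and Bottai (2023) develop this remedy for latent errors with a log-concave density $r$. If $r$ is positive, strictly log-concave, and continuously differentiable, they show that maximum likelihood is root-$n$ consistent and asymptotically normal for a fixed number $d$ of parameters, even with two categories. For growing $d$ they bound the error of a sparse parameter vector. They also suggest studying intervals whose length changes with $n$ and $d$.

We determine how far the root-$n$ conclusion can be extended, by any estimator, under this degree of smoothness. Without censoring there is no obstacle: least squares estimates each coefficient at the root-$n$ rate for all $d\le n$ when the design has eigenvalues bounded below. With censoring, the answer depends on the support of the response. In the ranges stated in Section 3, a grid of mesh $h$ permits the root-$n$ rate exactly when $h=O(n^{-1/6})$ or $hd=O(\sqrt n\log n)$. The best $m$ cut points permit it exactly when $d=O(m^3\sqrt n\log n)$.

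Bias from grouping is a classical topic, reviewed by Heitjan (1989) and studied with Fourier methods by Janson (2006). Bias from many nuisance parameters goes back to Neyman and Scott (1948). Portnoy (1988) identified the role of the condition $d^2/n\to0$ for maximum likelihood. Lin et al. (2024) showed that the jackknife reaches nearly $d=n^{2/3}$ for independent, identically distributed data and three times differentiable estimating functions. In panel models, Chamberlain (2010) proved impossibility results for two binary observations per unit, and Beyhum et al. (2026) study high-order bias reduction for average effects. We are not aware of earlier minimax bounds that relate the dimension to the mesh or to the number of categories.

Our methods are closest to those for estimating functionals. The use of two nearly indistinguishable priors, and the logarithmic gain over plug-in estimators, come from Lepski et al. (1999) and Cai and Low (2011). Koltchinskii and Wahl (2021) treat nonlinear functionals in uncensored log-concave location families. Here the target is linear, and the difficulty must be built into an error density that remains log-concave. The main new steps are two such constructions and an upper bound that holds for every admissible design.

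## 2 Model

Suppose that
$$Y_i^*=x_i^{\mathsf T}\beta+W_i,\qquad i=1,\dots,n,$$
where the $x_i\in\mathbb R^d$ are non-stochastic, $d\le n$, and the $W_i$ are independent with known density $r$ and distribution function $R$. The response $Y_i$ records, for each $t$ in a finite, non-empty set $\mathcal T$, whether $Y_i^*\ge t$. Thus $m$ cut points give $m+1$ categories. This is Example 2 of Ekvall and Bottai (2023) with known scale and common cut points.

Fix $\gamma\in(0,1/2)$ and a number $L$ exceeding a sufficiently large absolute constant.

**Assumption 1.** The density $r$ is strictly positive, strictly log-concave, and continuously differentiable. Moreover, $\int (r')^2/r\le L$ and $r\ge1/L$ on $[-2,2]$.

**Assumption 2.** The entries of $X=[x_1,\dots,x_n]^{\mathsf T}$ are at most $L$ in absolute value, and $\lambda_{\min}(X^{\mathsf T}X/n)\ge1/L$.

Define
$$M(r,X,\mathcal T)=\inf_{\hat\beta}\ \sup_{\|X\beta\|_\infty\le1}\{\mathbb E(\hat\beta_1-\beta_1)^2\}^{1/2},\qquad M_{n,d}(\mathcal T)=\sup_{r,X}M(r,X,\mathcal T),$$
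where the last supremum is over $r$ and $X$ satisfying the assumptions. The estimator may depend on $r$, $X$, and $\mathcal T$. All proofs apply to any coordinate of $\beta$.

Throughout, $c$ and $C$ are positive constants depending only on $L$ and $\gamma$, and all bounds are asserted for $n\ge n_0(L,\gamma)$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_p$ for the $L^p$-norm of a function or random variable. Fix a real, even Schwartz function $K$ whose Fourier transform $\hat K$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a function $f$, set $f_\Omega(u)=\Omega f(\Omega u)$.

## 3 Minimax rates

### 3.1 Equally spaced cut points

**Theorem 1.** *If (a) $\mathcal T=\{jh:|j|\le J\}$ with $0<h\le1$ and $Jh\ge\log^2(1/h)$, and (b) $\min(d/n,h)\le n^{-\gamma}$; then $M_{n,d}(\mathcal T)$ is bounded above and below by constant multiples of*
$$\frac1{\sqrt n}+h\min\Big\{\frac d{n\log n},\,h^2\Big\}.$$

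Condition (a) makes the two unbounded categories rare when $h$ is small. It includes binary regression, where $h=1$ and $J=0$.

Least squares on the interval midpoints, centered by $\mathbb EW_1$, has error at most $C(n^{-1/2}+h^3)$. It is therefore rate optimal when $d\ge nh^2\log n$. In that regime, knowing the exact likelihood does not reduce the order of the worst-case rounding bias.

The worst density in Theorem 1 may change with $n$. The next result shows that the limit on $d$ persists for a fixed density.

**Corollary 1.** *If (a) $\mathcal T\subset h\mathbb Z$ for a fixed $h\in(0,1]$, (b) $d\le n^{1-\gamma}$, and (c) $d/(\sqrt n\log n)\to\infty$; then there are a single density satisfying Assumption 1 and designs satisfying Assumption 2 for which $\sqrt n\,M(r,X,\mathcal T)\to\infty$.*

### 3.2 Arbitrary cut points

One may hope to avoid the lower bound by using an irregular grid. This helps, and the next theorem says by how much.

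**Theorem 2.** *Let $m\ge1$ and $\nu=d/(m^3\sqrt n\log n)$.*

1. *If $d\le n^{1-\gamma}$, then every $\mathcal T$ with at most $m$ points satisfies $\sqrt n\,M_{n,d}(\mathcal T)\ge c(1+\sqrt\nu)$.*
2. *If $d\le n^{2/3-\gamma}$, then some $\mathcal T$ with at most $m$ points satisfies $\sqrt n\,M_{n,d}(\mathcal T)\le C(1+\nu)$.*

Hence, for $\sqrt n\log n\le d\le n^{2/3-\gamma}$, the smallest number of categories permitting a root-$n$ rate is of order
$$\Big(\frac d{\sqrt n\log n}\Big)^{1/3}.$$
The grids in Theorem 1 need at least the cube of this number. The optimal cut points cluster near a single point. Their purpose is to provide a score whose mean is a very smooth function of the linear predictor.

## 4 Estimation

Assign a score $S=S(Y)$ to each category. Let $\mu(\eta)$ and $\sigma(\eta)$ be its mean and standard deviation when the linear predictor is $\eta$. Call the score *regular with curvature* $\kappa\in(0,1]$ if $|S|\le1+|Y^*|$ and
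$$c\le\mu'\le C,\qquad|\mu''|\le C\kappa\qquad\text{on }[-3/2,3/2].$$
Outside this interval, continue $\mu$ along its tangents and $\sigma$ by constants.

Let $\tau=\sqrt{d/n}$ and $\Lambda=n^{\gamma/8}$. For $u\in\mathbb R^n$, put
$$D(u)=\operatorname{diag}\{\mu'(u_i)\},\quad\Sigma(u)=\operatorname{diag}\{\sigma(u_i)\},\quad H(u)=X\{X^{\mathsf T}D(u)X\}^{-1}X^{\mathsf T}.$$
Let $s_i(u)$ be the norm of the $i$th row of $H(u)\Sigma(u)$. Appendix A shows $s_i(u)\le C_0\tau$ for a constant $C_0$. Set $\Omega=\sqrt{\log\Lambda}/(2C_0\tau)$. For $0\le s\le C_0\tau$, define
$$\mu_s=\mu*k^s,\qquad\widehat{k^s}(\omega)=\hat K(\omega/\Omega)\exp(s^2\omega^2/2).$$

The estimator has two steps. First solve $\sum_ix_i\{S_i-\mu(x_i^{\mathsf T}\tilde\beta)\}=0$ and set $\tilde s_i=s_i(X\tilde\beta)$. Then solve
$$\sum_ix_i\{S_i-\mu_{\tilde s_i}(x_i^{\mathsf T}\hat\beta)\}=0.$$
When $d\le n^{1-\gamma}$, both steps minimize strongly convex functions. The second treats the error in a fitted value as measurement error. It uses the corrected-score idea of Stefanski (1989) and the deconvolution kernels of Stefanski and Carroll (1990).

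**Proposition 1.** *If (a) Assumptions 1 and 2 hold, (b) $\|X\beta\|_\infty\le1$, (c) $d\le n^{1-\gamma}$, and (d) $S$ is regular with curvature $\kappa$; then*
$$\|\hat\beta_1-\beta_1\|_2\le C\{n^{-1/2}+E_\Omega(\mu)+\kappa\Lambda^3\tau^3\},\qquad E_\Omega(\mu)=\sup_{|\eta|\le1}|(\mu*K_\Omega-\mu)(\eta)|.$$

## 5 Conclusion

Concavity of the likelihood does not by itself make the bias from grouping removable. Under Assumptions 1 and 2, the number and placement of the categories limit the number of predictors that any root-$n$ method can handle.

These are worst-case results. They do not give the limits for a particular smooth link, for random designs, or for cut points that depend on $r$ or vary between observations. Theorem 2 locates the root-$n$ threshold but not the exact rate beyond it, and its second part is proved only for $d\le n^{2/3-\gamma}$.

## Appendix A: Upper bounds

### A.1 Preliminaries

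**Lemma A.1.** *Under Assumption 1, $r(w)\le Ce^{-c|w|}$, and $r'$ vanishes at infinity and has total variation at most $2L$. For a regular score, $c\le\sigma\le C$ and $\sigma$ is $C$-Lipschitz.*

*Proof.* We have $\sup r\le\int|r'|\le\sqrt L$. Log-concavity, $r(0)\ge1/L$, and $\int r=1$ force $r(\pm2L)\le r(0)/2$, which gives the tail bound.

The function $\psi=-r'/r$ is increasing and $\mathrm dr'=r\psi^2\,\mathrm dw-r\,\mathrm d\psi$. Hence the positive variation of $r'$ is at most $L$. Since $r'$ is integrable, it tends to zero along sequences going to $\pm\infty$. The negative variation is therefore also at most $L$, and $r'(\pm\infty)=0$.

For $f$ of polynomial growth, the Cauchy–Schwarz inequality gives $|\mathrm d\mathbb E_\eta f(Y^*)/\mathrm d\eta|\le\{L\operatorname{var}_\eta f(Y^*)\}^{1/2}$. Applying this to $S$ and $S^2$ proves the last claims. □

### A.2 The corrected estimator

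*Proof of Proposition 1.* Let $P$ be the projection onto the column space of $X$. Assumption 2 gives $P_{ii}\le C\tau^2$. Also $H(u)=PH(u)P$ and $\|H(u)\|\le C$. Hence the rows of $H(u)$ have norm at most $C\tau$ and its entries are at most $C\tau^2$ in absolute value. In particular, $s_i(u)\le C_0\tau$. Using $H(u)-H(v)=H(u)\{D(v)-D(u)\}H(v)$ and taking Frobenius norms,
$$\|s(u)-s(v)\|\le C\tau\|u-v\|.\tag{1}$$

On the support of $\widehat{k^s}$ we have $\exp(s^2\omega^2/2)\le\Lambda^{1/2}$, and derivatives in $\omega/\Omega$ add only powers of $\log\Lambda$. Thus $\int(1+\Omega|u|)|k^s(u)|\,\mathrm du\le C\Lambda$ and $\|(k^s)'\|_1\le C\Lambda\Omega$. Since $\int k^s=1$ and $\partial_s\mu_s=-s\mu_s''$,
$$|\mu_s'-\mu'|+|\partial_s\mu_s|\le C\kappa\Lambda\tau,\qquad|\mu_s''|\le C\kappa\Lambda,\qquad|\mu_s'''|\le C\kappa\Lambda\Omega.\tag{2}$$
Because $\Lambda^3\tau\le n^{-\gamma/8}$, we get $\mu_s'\ge c$.

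Suppose $f$ acts coordinatewise with derivatives at least $c$, and $X^{\mathsf T}\{S-f(X\beta')\}=0$, where $S$ is now the vector of scores. Monotonicity gives, for every $\beta''$,
$$\|X(\beta'-\beta'')\|\le C\|P\{S-f(X\beta'')\}\|.\tag{3}$$
Write $\eta=X\beta$ and $\varepsilon=S-\mu(\eta)$, and evaluate $D$, $H$, and $s$ at $\eta$. By (3), $\mathbb E\|X(\tilde\beta-\beta)\|^2\le Cd$. By (1), therefore,
$$\mathbb E\|\tilde s-s\|^2\le Cn\tau^4.\tag{4}$$

Let $e=H\varepsilon$. Then $e_i$ has variance $s_i^2$, and $\|e_i\|_8\le C\tau$ by the Marcinkiewicz–Zygmund inequality. Define
$$F_i(v)=\mu_{s_i}(\eta_i+v)-\mu(\eta_i)-\mu'(\eta_i)v,\qquad\zeta_i=F_i(e_i)-\mathbb EF_i(e_i).$$
By (2), $|F_i'(v)|\le C\kappa\Lambda(\tau+|v|)$. For standard normal $Z$ we have $\mathbb E\mu_s(\eta_i+sZ)=\mu*K_\Omega(\eta_i)$. Lindeberg's replacement argument, with $\sum_j|H_{ij}|^3\le C\tau^4$, gives
$$|\mathbb EF_i(e_i)|\le E_\Omega(\mu)+C\kappa\Lambda\Omega\tau^4\le E_\Omega(\mu)+C\kappa\Lambda^2\tau^3.\tag{5}$$

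We next show that, for non-stochastic $u$,
$$\|u^{\mathsf T}\zeta\|_4\le C\kappa\Lambda^2\tau\|u\|.\tag{6}$$
Regard $\Psi=\sum_iu_iF_i(e_i)$ as a function of $\varepsilon$. Let $\Psi^{(j)}$ be its value when $\varepsilon_j$ is replaced by an independent copy. Theorem 2 of Boucheron et al. (2005) gives $\|\Psi-\mathbb E\Psi\|_4\le C\|\sqrt{\mathcal V}\|_4$, where $\mathcal V=\sum_j\mathbb E\{(\Psi-\Psi^{(j)})^2\mid\varepsilon\}$. Here
$$\|\nabla\Psi\|^2\le C\kappa^2\Lambda^2\sum_iu_i^2(\tau+|e_i|)^2,\qquad|\partial_j^2\Psi|\le C\kappa\Lambda\sum_i|u_i|H_{ij}^2.$$
The symmetric matrix $(H_{ij}^2)$ has row sums, and hence spectral norm, at most $C\tau^2$. By Taylor's theorem,
$$\mathcal V\le C(1+\max_j|\varepsilon_j|)^4\{\|\nabla\Psi\|^2+\kappa^2\Lambda^2\tau^4\|u\|^2\}.$$
Lemma A.1 gives $\|\max_j|\varepsilon_j|\|_{16}\le C\log n$. Hölder's and Minkowski's inequalities now prove (6), since $\log^2n\le C\Lambda$.

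Let $e'=H\zeta$. By (6), $\|e_i'\|_4\le C\Lambda^2\tau^2\le C\tau$, so
$$\|F_i(e_i)-F_i(e_i-e_i')\|_2\le C\kappa\Lambda^3\tau^3.\tag{7}$$
Put $A=(X^{\mathsf T}DX)^{-1}X^{\mathsf T}$ and $\beta''=\beta+A(\varepsilon-\zeta)$. Then $X\beta''=\eta+e-e'$. Since $X^{\mathsf T}DH=X^{\mathsf T}$,
$$X^{\mathsf T}\{S-\mu_s(X\beta'')\}=X^{\mathsf T}\{F(e)-F(e-e')-\mathbb EF(e)\}.$$
Replacing $s$ by $\tilde s$ changes $\mu_s(X\beta'')$ by at most $C\kappa\Lambda\tau\|\tilde s-s\|$ in norm. Thus (3), (4), (5), and (7) give
$$(\mathbb E\|\hat\beta-\beta''\|^2)^{1/2}\le C\{E_\Omega(\mu)+\kappa\Lambda^3\tau^3\}.$$
Finally, $\|A\|\le Cn^{-1/2}$, so (6) gives $\|\beta''_1-\beta_1\|_2\le Cn^{-1/2}$. □

### A.3 Choice of scores

*Proof of the upper bound in Theorem 1.* Use the midpoint score
$$S=h\sum_{|j|\le J}\{\mathbb I(Y^*\ge jh)-1/2\},$$
and let $|\eta|\le3/2$. Then $\mu'(\eta)=h\sum_jr(jh-\eta)$. This is at most $C$, and it is at least $c$ because $[-1/2,1/2]$ contains at least $c/h$ cut points.

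Next, $-\mu''(\eta)$ is a Riemann sum within $2Lh$ of $\int_{-Jh}^{(J+1)h}r'(t-\eta)\,\mathrm dt$. The integral is at most $Ce^{-cJh}\le Ch^3$ in absolute value. Hence $S$ is regular with curvature $h$.

As $K$ is even, $E_\Omega(\mu)\le Ch\Omega^{-2}$. For $d\le n^{1-\gamma}$, Proposition 1 therefore gives the bound $C\{n^{-1/2}+hd/(n\log n)\}$.

For the infinite grid, $S-Y^*$ is a mean-zero, $h$-periodic sawtooth function of $Y^*$, bounded by $h$. Its periodic second antiderivative with mean zero is at most $Ch^3$ in absolute value. Two integrations by parts and Lemma A.1 give $|\mathbb E(S-Y^*)|\le Ch^3$. Truncating the grid changes this by at most $Ce^{-cJh}\le Ch^3$. Least squares on $S_i-\mathbb EW_1$ thus has bias at most $Ch^3$ and variance at most $C/n$, for every $d\le n$.

Use the better of the two estimators. If $d>n^{1-\gamma}$, then (b) implies $h^2\le d/(n\log n)$, so least squares suffices. □

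*Proof of Theorem 2, part 2.* Let $\varphi$ be the density proportional to $K(u/4)^2$. It is rapidly decreasing, and its Fourier transform is supported in $[-1,1]$.

Suppose $m\ge4$ and put $m'=\lfloor m/2\rfloor$. Split $\mathbb R$ at the points $\cot(\pi k/m')$, $0<k<m'$. On each interval take the two-point Gaussian quadrature rule for $\varphi$, which has positive weights and integrates quadratics exactly. Together these rules form a probability measure $\alpha$ with nodes $u_j$ and weights $\alpha_j$.

Consider
$$p(v)=\tfrac12\int(v-u)_+^2\,\{\alpha(\mathrm du)-\varphi(u)\,\mathrm du\}.$$
Only the interval $I$ containing $v$ contributes. If $I$ is bounded, then $|I|\le C(1+u^2)/m$ for every $u\in I$, so $|p(v)|\le|I|^2\int_I\varphi\le Cm^{-3}$. If $I$ is unbounded with endpoint $a$, then $|p(v)|\le\int_I(u-a)^2\varphi(u)\,\mathrm du\le Cm^{-3}$. Also, $p$ is rapidly decreasing and $p'''=\alpha-\varphi$ as distributions.

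Take cut points $t_j=u_j/\Omega$ and the score $S=\sum_j\alpha_j\mathbb I(Y^*\ge t_j)$. By Chebyshev's inequality, at least half the weight has $|t_j|\le1/2$. Hence $S$ is regular with curvature one, with constants depending only on $L$. So $C_0$ can be fixed in advance, and the cut points depend on neither $r$ nor $X$.

Write $\bar R(u)=1-R(-u)$. Before continuation, $\mu(\eta)=\sum_j\alpha_j\bar R(\eta-t_j)$. The measure $\bar R'''$ has total mass at most $2L$, so integrating by parts three times gives
$$\|\mu-\bar R*\varphi_\Omega\|_\infty\le2L\Omega^{-2}\|p\|_\infty\le C\Omega^{-2}m^{-3}.$$
Convolution with $K_\Omega$ leaves $\bar R*\varphi_\Omega$ unchanged. The continuation of $\mu$ changes $E_\Omega(\mu)$ by at most $C/n$, since $K$ is rapidly decreasing. Therefore $E_\Omega(\mu)\le C\nu/\sqrt n+C/n$.

For $m<4$, the single cut point zero gives the same bound. Since $\Lambda^3\tau^3\le n^{-1/2}$ when $d\le n^{2/3-\gamma}$, Proposition 1 completes the proof. □

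## Appendix B: Lower bounds

### B.1 Reduction to mixtures

Let $U$ be the $d\times d$ matrix with $U_{k1}=1$ and $U_{kj}=\sqrt2\cos\{\pi(j-1)(k-1/2)/d\}$ for $j>1$. Then $U^{\mathsf T}U=dI$. Put $N=\lceil n/d\rceil$, and form $X$ by repeating each row of $U$ either $\lfloor n/d\rfloor$ or $N$ times. This design satisfies Assumption 2 and is used throughout.

For a prior $\pi$ on $\mathbb R$, let $\mathsf P_\pi$ be the law of $N$ responses sharing one linear predictor drawn from $\pi$. Write $\mathsf H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance.

**Lemma B.1.** *Under Assumption 1, $M(r,X,\mathcal T)\ge cn^{-1/2}$. Suppose also that $\pi_0$ and $\pi_1$ (a) put mass at most $n^{-2}$ outside $[-1,1]$, (b) have second moments at most $C/(N\log n)$, and (c) satisfy $\mathsf H^2(\mathsf P_{\pi_0},\mathsf P_{\pi_1})\le1/(100d)$. If their means differ by $\Delta$, then $M(r,X,\mathcal T)\ge c\Delta$.*

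*Proof.* We argue for any coordinate $j$. Since $\mathsf H^2\{r,r(\cdot-u)\}\le Lu^2/4$, the first claim follows from the two-point bound comparing $\beta=0$ with a change of $cn^{-1/2}$ in $\beta_j$. We may therefore assume $\Delta\ge n^{-1/2}$.

Draw the coordinates of $\eta=U\beta$ independently. Under the first hypothesis, $\eta_k$ has law $\pi_0$ if $U_{kj}\ge0$ and law $\pi_1$ otherwise. Under the second, reverse the roles.

The two means of $\beta_j=d^{-1}\sum_kU_{kj}\eta_k$ differ by $\Delta d^{-1}\sum_k|U_{kj}|\ge\Delta/\sqrt2$. Its variances are at most $C/(n\log n)=o(\Delta^2)$. Moreover, $\|X\beta\|_\infty\le1$ with probability at least $1-1/n$. By (c), the two laws of the data are within $1/10$ in total variation.

Suppose an estimator were within $\Delta/8$ of $\beta_j$ with probability at least $3/4$ at every admissible $\beta$. It would give a test with error probabilities summing to at most $1/2+o(1)$. This is a contradiction. □

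The next lemma says that an analytic likelihood is almost band-limited. It adapts the classical approximation of functions analytic in a strip (Achieser, 1956). Put $b=\min\{1,\sqrt{\log n/N}\}$. From now on, $\Omega$ is chosen separately in each proof.

**Lemma B.2.** *Let $q$ be a density and $a$ a function, both analytic near the strip $|\operatorname{Im}z|\le b$. Suppose that $|a|\le n$ and $|q(x+iy)|\le Ce^{-c|x|}$ on the strip, and that $\int|q(x\pm ib)|\,\mathrm dx\le1+C_1b^2$. Define*
$$\mathcal L(\xi,z)=a(z_1-\xi)\prod_{i=1}^Nq(z_i-\xi).$$
*If $b\Omega\ge(C_1+5)\log n$, then, with convolution in $\xi$,*
$$\sup_\xi\int|\mathcal L-K_\Omega*\mathcal L|(\xi,z)\,\mathrm dz\le Cn^{-4}.\tag{8}$$
*Consequently, if $|f(\xi,z)|\le\bar f(\xi)$ with $\bar f$ integrable, and the Fourier transform of each $f(\cdot,z)$ vanishes on $[-2\Omega,2\Omega]$, then*
$$\int\Big|\int f\mathcal L\,\mathrm d\xi\Big|\,\mathrm dz\le Cn^{-4}\|\bar f\|_1.\tag{9}$$

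*Proof.* Let $\mathcal L_b$ be the average of $\mathcal L(\xi+ib,z)$ and $\mathcal L(\xi-ib,z)$. By Cauchy's theorem, its Fourier transform in $\xi$ is $\cosh(b\omega)$ times that of $\mathcal L$. Hence $\mathcal L-K_\Omega*\mathcal L=p*\mathcal L_b$, where
$$\hat p(\omega)=\{1-\hat K(\omega/\Omega)\}/\cosh(b\omega).$$
As a function of $b\omega$, this multiplier and its derivative have $L^2$-norms at most $Ce^{-b\Omega}$. Thus $\|p\|_1\le Ce^{-b\Omega}$. Also $\int|\mathcal L_b|\,\mathrm dz\le n(1+C_1b^2)^N\le n^{C_1+1}$, which proves (8). For (9), note that $\int f\,(K_\Omega*\mathcal L)\,\mathrm d\xi=0$. □

### B.2 Equally spaced cut points

The idea is to distort an analytic error distribution so that, after censoring, the distortion acts only on the linear predictor.

*Proof of the lower bound in Theorem 1.* Let $Z$ have density $q(z)\propto\exp(-\cosh z)$. Since $|q(x+iy)|\propto\exp(-\cosh x\cos y)$ with the same normalizing constant, Lemma B.2 applies with an absolute $C_1$.

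Let $1=a_0,a_1,\dots$ be a convex sequence decreasing to zero. Then $1+2\sum_{k\ge1}a_k\cos k\theta$ is the Fourier series of a nonnegative integrable function (Katznelson, 2004, Chapter I, Theorem 4.1). For a small absolute $\epsilon>0$, define
$$g(z)=-2\epsilon\sum_{k\ge1}a_k\omega_k^{-3}\sin(\omega_kz),\qquad\omega_k=2\pi k/h,\qquad B(z)=z+g(z).$$
Then $g''$ is absolutely continuous, $g'''\ge-\epsilon$ almost everywhere, and $\int_0^h|g'''|\le2\epsilon h$. Each of $g,g',g''$ has mean zero over a period, so each is bounded by $2\epsilon$.

Let $r$ be the density of $B(Z)$, so that $r\{B(z)\}=q(z)/B'(z)$. It is positive and continuously differentiable, and
$$-\frac{r'}r\{B(z)\}=\frac{\sinh z}{B'(z)}+\frac{B''(z)}{B'(z)^2}.$$
The right side is locally absolutely continuous, with derivative
$$\frac{\cosh z}{B'}-\frac{B''\sinh z}{(B')^2}+\frac{B'''}{(B')^2}-\frac{2(B'')^2}{(B')^3}\ge(1-C\epsilon)\cosh z>0.$$
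Hence $r$ is strictly log-concave. The same formulas give the remaining bounds in Assumption 1 with absolute constants.

Because $g$ is odd and $h$-periodic, $B(t-\xi)=t-B(\xi)$ for $t\in h\mathbb Z$. At every cut point, therefore,
$$B(\xi)+B(Z)\ge t\iff\xi+Z\ge t.\tag{10}$$
Thus a response with linear predictor $B(\xi)$ is a censored draw from $q(\cdot-\xi)$.

Fix a real, odd Schwartz function $f$ with $\|f\|_1=2$ such that, for $\omega>0$, the transform $\vartheta(\omega)=\int f(\xi)\sin(\omega\xi)\,\mathrm d\xi$ is nonnegative, supported in $[3,6]$, and positive on $[4,5]$. Set
$$\Omega=\max\{(C_1+5)\sqrt{N\log n},\,2\pi/h\}.$$
Condition (b) of the theorem gives $\Omega\ge n^{\gamma/2}$, and hence $b\Omega\ge(C_1+5)\log n$.

The positive and negative parts of $f_\Omega$ are probability densities. Let $\pi_0$ and $\pi_1$ be their images under $B$. Conditions (a) and (b) of Lemma B.1 hold because $|B(\xi)|\le2|\xi|$ and $f$ is rapidly decreasing. By (9) and (10), $\mathsf H^2(\mathsf P_{\pi_0},\mathsf P_{\pi_1})\le Cn^{-4}$.

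Since $\int\xi f(\xi)\,\mathrm d\xi=0$, the means differ by
$$\Delta=2\epsilon\sum_ka_k\omega_k^{-3}\vartheta(\omega_k/\Omega)\ge c\,a_{\lceil h\Omega\rceil}\,h\Omega^{-2}.\tag{11}$$
Here we used that at least $h\Omega/(4\pi)$ indices satisfy $4\Omega\le\omega_k\le5\Omega$, all with $k\le h\Omega$. Taking $a_k=\{1-k/(2\lceil h\Omega\rceil)\}_+$ and applying Lemma B.1 completes the proof. □

*Proof of Corollary 1.* The preceding proof uses only that $\mathcal T\subset h\mathbb Z$. Now $\Omega=\Omega_n$ satisfies $u_n=\sqrt n\,\Omega_n^{-2}\to\infty$. Hence $\bar a_k=\sup\{u_n^{-1/2}:\lceil h\Omega_n\rceil\ge k\}$ decreases to zero.

Choose increasing positive integers $k_l$ such that $\bar a_{k_l}\le2^{-l}\bar a_0$, and let $a_k=\sum_{l\ge1}2^{-l}\{1-k/(2k_l)\}_+$. This sequence is convex, decreases from one to zero, and satisfies $a_k\ge\bar a_k/(4\bar a_0)$. It does not depend on $n$, and (11) gives $\sqrt n\Delta\to\infty$. □

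### B.3 Arbitrary cut points

Identity (10) fails for irregular cut points. Instead, we shift the distribution function only on small neighborhoods of the cut points, using a perturbation that has no low frequencies. The perturbation then acts as a shift at an atom of the prior and nearly averages out over the rest of the prior.

*Proof of Theorem 2, part 1.* By Lemma B.1 we may assume $\nu\ge1$. Here $N\ge n^\gamma$ and $b=\sqrt{\log n/N}$. Set $\ell=b/\log\Lambda$, which is of order $(N\log n)^{-1/2}$. Note that $\Lambda^2b^2/\ell\to0$.

*Step 1: an analytic density with curvature near the cut points.* Let $m_l$ be the number of cut points in $[l\ell,(l+1)\ell)$. Sums and products over $l$ include only those with $m_l>0$.

The entire function $\phi(z)=(z-\sin z)/z^3$ satisfies $\phi(x)\ge c/(1+x^2)$ and $|\phi(x+iy)|\le Ce^{|y|}/(1+x^2)$. Put $\phi_l(z)=\phi(z/\ell-l)$, so that $\sum_l\phi_l\le C$ on $\mathbb R$. Define a density $q=e^{-V}$, with distribution function $Q$, by
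$$V'(0)=0,\qquad V''=\phi+\sum_l\frac{m_l}{m\ell}\phi_l.$$
Since $V''\ge\phi$ and $\int V''\le2\int\phi$, we have $|V'|\le C$, $q(x)\le Ce^{-c|x|}$, and $q\ge c$ on $[-2,2]$, all with absolute constants. Also $V''\le C/\ell$ and $|V'''|\le C/\ell^2$.

For $|y|\le b$ we have $|V''(x+iy)|\le C\Lambda V''(x)$. Hence $|V'(x+iy)|\le n$ and
$$|V(x+iy)-V(x)-iyV'(x)|\le C\Lambda b^2V''(x)=o(1),$$
so $|q(x+iy)|\le2q(x)$. Cauchy's theorem gives $\int q(x+ib)\,\mathrm dx=1$. Taking real parts,
$$\begin{aligned}\int|q(x+ib)|\,\mathrm dx-1&=\int|q(x+ib)|\{1-\cos\operatorname{Im}V(x+ib)\}\,\mathrm dx\\&\le Cb^2+C\Lambda^2b^4/\ell\le C_1b^2.\end{aligned}$$
Thus Lemma B.2 applies with $a=1$ or $a=V'$ and $\Omega=(C_1+5)\sqrt{N\log n}$. Note that $80\le\Omega\ell\le C$.

*Step 2: a perturbation without low frequencies.* Let $\delta=c_0\sqrt{\nu/n}$, with $c_0>0$ a small constant chosen in Step 3. Since $\nu\ge1$,
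$$\delta\le c_0\nu/\sqrt n\le Cc_0\ell^2/m^3.\tag{12}$$
The function
$$G_0(z)=\frac{Q(z+\delta)-Q(z)}{q(z)}=\int_0^\delta e^{V(z)-V(z+u)}\,\mathrm du$$
satisfies $|G_0^{(k)}|\le C\delta\ell^{-k}$ for $0\le k\le3$.

Let $w_l=\epsilon/(m_l\Omega)$, where $\epsilon\in(0,1)$. Choose smooth $\chi_l$ with values in $[0,1]$, equal to one within $w_l$ of the cut points in block $l$ and zero beyond distance $3w_l$, with $|\chi_l^{(k)}|\le Cw_l^{-k}$. Its support has measure at most $6\epsilon/\Omega$, and at most two supports meet at any point. Set $\chi=1-\prod_l(1-\chi_l)$.

Let $\mathcal K$ denote convolution with $K_{7\Omega}$. For bounded $F$ vanishing off the support of $\chi$, the rapid decay of $K$ and its derivatives gives
$$|(\mathcal KF)^{(k)}|\le C\epsilon\,\ell^{-k}\|F\|_\infty\sum_l\phi_l,\qquad0\le k\le3.\tag{13}$$
Fix $\epsilon$ so small that $F\mapsto\chi(G_0+\mathcal KF)$ contracts the supremum norm on such functions by a factor $1/2$. This is the device used by Donoho and Stark (1989) to recover band-limited signals on a small set.

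The fixed point $F$ is smooth and compactly supported, with $\|F\|_\infty\le C\delta$. Define $G=F-\mathcal KF$. Then $\hat G$ vanishes on $[-7\Omega,7\Omega]$, and $G=G_0$ wherever $\chi=1$. By (13) and the product rule,
$$|G^{(k)}|\le C\delta\ell^{-k}\sum_lm_l^k\phi_l,\qquad0\le k\le3.$$

*Step 3: the error density.* Set $R=Q+qG$. Then $r=q(1+\rho)$, where $\rho=G'-V'G$ and $\int q\rho=0$. Moreover,
$$|\rho^{(k)}|\le C\delta\ell^{-k-1}\sum_lm_l^{k+1}\phi_l,\qquad0\le k\le2.\tag{14}$$
By (12), a small enough $c_0$ ensures $|\rho|\le1/2$, $|\rho'|\le1$, and $|\rho''|\le V''/4$. Thus $r$ is a positive density and
$$(-\log r)''\ge V''-\frac{\rho''}{1+\rho}\ge V''/2>0.$$
Also, $|r'/r|$ is bounded by an absolute constant and $r\ge q/2$. So Assumption 1 holds.

By (12), $\delta\le w_l$ for all $l$. Therefore
$$R(t-\delta)=Q(t)\qquad\text{for every }t\in\mathcal T.\tag{15}$$

*Step 4: the priors.* Choose an even, rapidly decreasing $k\ge|K|$ whose Fourier transform is supported in $[-4,4]$. For example, take a large multiple of the convolution of $K^2$ with $u\mapsto\sup_{|v-u|\le1}|K(v)|$. Put $C_2=1+\int k$.

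Let $\pi_0$ have density $(K_\Omega+k_\Omega)/C_2$. Let $\pi_1$ have an atom of mass $1/C_2$ at $\delta$ and otherwise density $k_\Omega/C_2$. Their means differ by $\delta/C_2$, and conditions (a) and (b) of Lemma B.1 hold. It remains to verify (c).

Write $q[p](z)=\int p(\xi)\prod_iq(z_i-\xi)\,\mathrm d\xi$, and define $r[p]$ likewise. By (15), $\mathsf P_{\pi_0}$ and $\mathsf P_{\pi_1}$ are obtained by censoring the densities
$$r[K_\Omega+k_\Omega]/C_2\qquad\text{and}\qquad(q^{\otimes N}+r[k_\Omega])/C_2.$$
With $r$ replaced by $q$, these differ by at most $Cn^{-4}$ in $L^1$, by (8) at $\xi=0$. Neither censoring nor adding a common measure increases $\mathsf H$. It therefore suffices to bound $\mathsf H^2(r[p],q[p])$ for the nonnegative functions $p=k_\Omega$ and $p=K_\Omega+k_\Omega$.

Expand $\prod_i\{1+\rho(z_i-\xi)\}$ to write $r[p]=q[p]+E_1+E_2$. Here $E_1$ collects the terms linear in $\rho$ and $E_2$ those of higher order.

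The Fourier transforms in $\xi$ of $p(\xi)G(z_i-\xi)$ and $p(\xi)G'(z_i-\xi)$ vanish on $[-3\Omega,3\Omega]$. Both functions are bounded in absolute value by $Cp(\xi)$. Hence (9) gives $\|E_1\|_1\le CNn^{-4}$.

Put $v=\int\rho^2q$. By (14), $v\le C\delta^2m^2/\ell$, so
$$\sqrt d\,Nv\le Cn\delta^2m^2\frac{\sqrt{n\log n}}d\le\frac C{m\sqrt{\log n}}.$$
The products in the expansion are orthogonal under $\prod_iq(z_i-\xi)$. By the Cauchy–Schwarz inequality in $\xi$,
$$\int\frac{E_2^2}{q[p]}\le\|p\|_1\{(1+v)^N-1-Nv\}\le C(Nv)^2\le\frac C{d\log n}.$$
Finally, $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$. Considering at each point which of $|E_1|$ and $|E_2|$ is larger,
$$\mathsf H^2(r[p],q[p])\le2\|E_1\|_1+4\int\frac{E_2^2}{q[p]}\le\frac C{d\log n}.$$
This verifies (c). Lemma B.1 gives $M(r,X,\mathcal T)\ge c(n^{-1/2}+\delta)$, which completes the proof. □

## References

Achieser, N. I. (1956). *Theory of Approximation.* Ungar, New York.

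Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Boucheron, S., Bousquet, O., Lugosi, G., and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Annals of Probability* **33,** 514–560.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39,** 1012–1041.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* **78,** 159–168.

Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics* **49,** 906–931.

Ekvall, K. O. and Bottai, M. (2023). Concave likelihood-based regression with finite-support response variables, with Supporting Information. *Biometrics* **79.** arXiv:2203.04582.

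Heitjan, D. F. (1989). Inference from grouped continuous data: A review. *Statistical Science* **4,** 164–179.

Janson, S. (2006). Rounding of continuous random variables and oscillatory asymptotics. *Annals of Probability* **34,** 1807–1826.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis.* Cambridge University Press, third edition.

Koltchinskii, V. and Wahl, M. (2021). Functional estimation in log-concave location families. arXiv:2108.00263.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113,** 221–253.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16,** 1–32.

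Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* **16,** 356–366.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods* **18,** 4335–4358.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* **21,** 169–184.
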